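# The Exact Costs of General Purpose Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is *general purpose* if, on each computable function $f$, almost all of its conjectures compute finite variants of $f$. Case, Chen and Jain asked how well such a learner can predict the near future. Their criterion $\mathbf{Bc}^n_m$ allows almost every conjecture at most $n$ errors on the next $m$ arguments. They classified these criteria for constant $m$ and $n$, and showed that for $m>n$ no learner meets the criterion on all computable functions.

We give the complete classification when $m$ and $n$ are *arbitrary computable functions* of the number $k$ of data seen. One criterion is included in another exactly when an explicit sequence of rationals tends to $0$. In particular, a learner can almost always get $c(k)$ of the next $m(k)$ values right, on every computable function, if and only if $c(k)/(m(k)+1)\to0$.

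We also find the least density of failures that a learner can guarantee. It is $0$ if and only if $c(k)/(k+m(k))$ tends to $0$ in density. Thus, for nondecreasing $m$, error-free prediction of the next $m(k)$ values is possible at a set of times of density one precisely when $m(k)=o(k)$.

Finally, we characterize the classes that a general purpose learner can additionally $\mathbf{Ex}^a$-identify or $\mathbf{Bc}^a$-identify. Reliable $\mathbf{Ex}$-identifiability, the known sufficient condition, is not necessary.

## 1 Introduction

In inductive inference, a machine reads the values $f(0),f(1),\dots$ of a computable function and conjectures programs for it. For $\mathbf{Ex}$-identification the conjectures must settle on one correct program [Gol67,BB75]. For $\mathbf{Bc}$-identification almost all of them must be correct [Bār74,CS83]. Neither is possible for the class $\mathcal R$ of all computable functions. Harrington showed that $\mathcal R$ does become learnable if, in the second criterion, each conjecture may have finitely many errors [CS83]. Machines with this ability are called *general purpose*.

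Case, Chen and Jain [CCJ01] studied where those errors must fall. They defined $\mathbf{Bc}^n_m$-identification, in which almost every conjecture makes at most $n$ errors on the first $m$ unseen arguments. The case $m=1$, $n=0$ is the next-value prediction of Podnieks [Pod74]. Their main classification [CCJ01, Corollary 23] states that, for constants $m>n$ and $m'>n'$,

$$\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}\iff n=0\ \text{ or }\ [\,n\le n'\text{ and }m'-n'\le m-n\,].\tag{1}$$

Consequently $\mathcal R\notin\mathbf{Bc}^n_m$.

One would expect a learner with more data to look further ahead. We therefore let $m$ and $n$ depend on the number $k$ of data seen. Our main result decides every inclusion between the resulting criteria (Theorem 11 in Section 4). The four functions involved need only be computable, with no assumption on growth or monotonicity.

The answer contains (1) as a special case, but it is not obtained by reading (1) pointwise. A learner may fall back on an earlier conjecture that was allowed fewer errors. It may also divide the arguments on which it has no information among several candidate programs. Because of these two possibilities, neither inequality in (1) remains necessary. For example, for any computable $m$ tending to infinity, some general purpose learner almost always gets $\lfloor\sqrt{m(k)}\rfloor$ of the next $m(k)$ values right. No learner can guarantee a fixed positive fraction (Corollary 13).

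For constant $m$, the times at which a prediction is bad can be kept to density zero [CCJ01, Theorem 28]. We determine the optimal density for all computable $m$ and $n$ (Corollary 17 in Section 5). For error-free prediction with nondecreasing $m$, the optimum is $0$ if $m(k)=o(k)$ and $1$ otherwise (Corollary 18).

Every reliably $\mathbf{Ex}$-identifiable class can be $\mathbf{Ex}$-identified by a general purpose learner [CCJ01, Theorem 30]. In Section 6 we replace this sufficient condition by necessary and sufficient ones, for every $\mathbf{Ex}^a$ and every $\mathbf{Bc}^a$ (Theorems 21 and 23). Already for $\mathbf{Ex}$, the new condition admits strictly more classes (Theorem 22).

To our knowledge, the results of [CCJ01] were the best available on these three questions. Related work measures the quality of conjectures in other ways. Royer [Roy86] and Fulk and Jain [FJ94] study the inference of approximations. Gao, Stephan and Zilles [GSZ15] construct a general purpose learner that also approximates and partially identifies every computable function. Kummer and Stephan [KS95] treat the inclusion problem for frequency computation, in which an algorithm for one fixed set must answer a prescribed number of parallel queries correctly. Kinber and Zeugmann [KZ85,KZ91] study reliability for inference with anomalies and for $\mathbf{Bc}$-type inference. Techniques taken from earlier work are credited where they are used.

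## 2 Notation and Preliminaries

$N$ is the set of natural numbers. Intervals such as $[u,v)$ and $(u,v)$ consist of natural numbers. We write $z^+$ for $\max(z,0)$ and $\mathrm{card}(X)$ for the cardinality of $X$. "Almost all" means all but finitely many. The *upper density* of $X\subseteq N$ is
$$\overline d(X)=\limsup_{x\to\infty}\frac{\mathrm{card}(X\cap[0,x))}{x}.$$

Fix an acceptable programming system $\varphi$. The function $\varphi_{i,s}$ is the restriction of $\varphi_i$ to those $x<s$ on which program $i$ halts within $s$ steps. An *error* of a partial function $\psi$ with respect to a total $f$ is an argument $x$ at which $\psi(x)$ is undefined or differs from $f(x)$. The error is *convergent* if $\psi(x)$ is defined. We write $\psi=^af$ if there are at most $a$ errors, and $\psi=^*f$ if there are finitely many.

### 2.1 Function Identification

For a function or sequence $f$, let $f[k]$ be its initial segment of length $k$. SEG is the set of finite sequences of natural numbers, and $|\sigma|$ is the length of $\sigma$. A *machine* is a total computable map from SEG to $N$.

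**Definition 1** [Gol67,Bār74,BB75,CS83] Let $a\in N\cup\{*\}$ and $f\in\mathcal R$.

(a) $\mathbf M$ $\mathbf{Ex}^a$-*identifies* $f$ if the sequence $\mathbf M(f[k])$ converges to a program $p$ with $\varphi_p=^af$.

(b) $\mathbf M$ $\mathbf{Bc}^a$-*identifies* $f$ if $\varphi_{\mathbf M(f[k])}=^af$ for almost all $k$.

Under any criterion, a machine identifies a class if it identifies each member. The name of the criterion also denotes the collection of identifiable subclasses of $\mathcal R$. A machine is *general purpose* if it $\mathbf{Bc}^*$-identifies $\mathcal R$.

**Theorem 2** (Harrington; see [CS83]) *There is a general purpose machine.*

We fix one such machine $\mathbf H$. No other result from learning theory is assumed in the proofs.

## 3 Forcing Mistakes

A diagonalization cannot simply wait for a prediction, since the conjectured program may diverge. The first lemma removes this difficulty. It abstracts a device from the proofs of Theorems 11 and 15 of [CCJ01], namely to use as advice the largest amount of convergence that keeps recurring.

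**Lemma 3** *Let $\Gamma$ be a finite alphabet. For each string $\rho$ over $\Gamma$, let $A(\rho)$ be a proper subset of $\Gamma$, recursively enumerable uniformly in $\rho$. Then there are infinitely many computable $\alpha:N\to\Gamma$ such that $\alpha(s)\notin A(\alpha[s])$ for infinitely many $s$, provided $\mathrm{card}(\Gamma)\ge2$.*

PROOF. It suffices to find such an $\alpha$ extending any given string. Let
$$\lambda(\tau)=\max\{\mathrm{card}(A(\rho))\mid\rho\text{ extends }\tau\}.$$
Among the extensions of the given string, choose $\tau_0$ for which $r=\lambda(\tau_0)$ is least. Then $\lambda(\tau)=r$ for every extension $\tau$ of $\tau_0$.

Given $\tau_t$, search for an extension $\rho$ of $\tau_t$ such that $r$ elements are enumerated into $A(\rho)$. The search succeeds, and these elements make up all of $A(\rho)$. Let $\tau_{t+1}$ be $\rho$ followed by a letter outside $A(\rho)$. Then $\alpha=\bigcup_t\tau_t$ is as required. $\square$

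The second lemma supplies a small family of patterns that no single prediction can fit. The number of patterns does not depend on the length of the interval, which is what allows Lemma 3 to be used with unbounded windows.

**Lemma 4** *Let $q\ge1$, $b\ge0$ and $u<v$ be natural numbers with $v-u-b\ge(v-u+1)/q$. One can compute sets $E_0,\dots,E_q\subseteq[u,v)$ with the following properties. Here $p_i$ is the function on $[u,v)$ with value $i+1$ on $E_i$ and $0$ elsewhere.*

*(a) Every $E_i$ contains $u$.*

*(b) If $\ell,r\in N$ satisfy $\ell<v-u$, $r\ge1$ and $\ell+r-b\ge(\ell+1)/q$, then $\mathrm{card}(E_i\cap[u,v-\ell))\le r$ for every $i$.*

*(c) Every partial function has more than $b$ errors on $[u,v)$ with respect to some $p_i$.*

PROOF. For $i\le q$, let
$$R_i=\{x\in(u,v)\mid v-x\ge q\ \text{ and }\ v-x\equiv i\pmod{q+1}\}.$$
For $\ell<v-u$, the interval $[v-\ell,v)$ contains at most $\lfloor\ell/q\rfloor$ points of $R_i$. For $\ell=v-u-1$, the hypothesis gives $\ell+1-b>\ell/q$, hence $\ell-\lfloor\ell/q\rfloor\ge b$. So $(u,v)-R_i$ has at least $b$ points. Let $E_i$ consist of $u$ and the $b$ largest of these points. Then (a) holds.

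Consider (b). If all $b$ chosen points lie in $[v-\ell,v)$, then $E_i\cap[u,v-\ell)=\{u\}$ and we are done. Otherwise $E_i$ contains $[v-\ell,v)-R_i$, so
$$\mathrm{card}(E_i\cap[u,v-\ell))\le b+1-\ell+\lfloor\ell/q\rfloor\le r.$$
The last inequality holds because the integer $\ell+r-b$ exceeds $\ell/q$.

For (c), fix a partial function $\psi$. Suppose that $x\in[u,v)$ lies in exactly $t$ of the sets $E_i$. If $\psi(x)=0$, then $\psi$ errs at $x$ with respect to $t$ patterns. Otherwise it errs with respect to at least $q$ patterns, since their nonzero values are distinct. Thus $x$ contributes at least $t$ errors if $t\le q$, and at least $t-1$ if $t=q+1$.

A point lying in every $E_i$ is either $u$ or satisfies $v-x<q$. There are at most $q$ such points. The number of errors, summed over the $q+1$ patterns, is therefore at least
$$(q+1)(b+1)-q>(q+1)b.$$
This proves (c). $\square$

## 4 Predicting Over Variable Windows

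**Definition 5** A *schedule* is a pair $(m,n)$ of computable functions with $n(k)\le m(k)$ for all $k$. Its *window* at time $k$ is $W(k)=[k,k+m(k))$. We put $c(k)=m(k)-n(k)$ and
$$\mathrm{Bad}^n_m(\mathbf M,f)=\{k\mid\varphi_{\mathbf M(f[k])}\text{ has more than }n(k)\text{ errors in }W(k)\text{ with respect to }f\}.$$
$\mathbf M$ $\mathbf{Bc}^n_m$-*identifies* $f$ if this set is finite.

Thus $c(k)$ is the number of correct predictions required at time $k$. For constant $m$ and $n$ this is the criterion of [CCJ01].

Fix two schedules $(m,n)$ and $(m',n')$. The notation $W(j)$ refers to the first.

**Definition 6** Let $Z$ be the union of the windows $W(j)$ with $n(j)=0$. Let $v(k)=k+m'(k)$. Let $u(k)$ be the least element of $[k,v(k))-Z$, or $v(k)$ if that set is empty. The *options* at time $k$ are the following pairs $(\ell,r)$:

(i) the pair $(v(k)-u(k),\,0)$;

(ii) the pair $\big((v(k)-j-m(j))^+,\ n(j)\big)$, for each $j$ with $u(k)\in W(j)$.

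The *gap* at time $k$ is
$$\Delta(k)=\min\left\{\frac{(\ell+r-n'(k))^+}{\ell+1}\ \middle|\ (\ell,r)\text{ is an option at time }k\right\}.$$

Since $x\in W(j)$ implies $j\le x$, the set $Z$ is decidable and there are finitely many options at each time. So $\Delta$ is a computable sequence of rationals.

Intuitively, a $\mathbf{Bc}^n_m$-learner lets us recover $f$ below $u(k)$ from $f[k]$. An option $(\ell,r)$ is a way of using that learner on all but the last $\ell$ points of $[k,v(k))$, with at most $r$ errors. The numerator in the gap is the number of correct values still needed on those $\ell$ points.

The next proof combines two familiar ideas. Error-free predictions are iterated, as in [Pod74], and different programs are given different sets of arguments, as in approximate inference (cf. [Roy86,FJ94]).

**Theorem 7** *Suppose $\Delta(k)\to0$. Then every class in $\mathbf{Bc}^n_m$ is $\mathbf{Bc}^{n'}_{m'}$-identified by a general purpose machine.*

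PROOF. Let $\mathbf M$ $\mathbf{Bc}^n_m$-identify $\mathcal C$. On input $f[k]$, the machine $\mathbf M'$ computes $u=u(k)$, $v=v(k)$ and an option $(\ell,r)$ attaining $\Delta(k)$. Note that $u\le v-\ell$. It puts $\delta=(\ell+r-n'(k))^+$ and outputs the following program.

On input $x$:

1. If $x\notin[k,v)$, output $\varphi_{\mathbf H(f[k])}(x)$.
2. Otherwise extend $f[k]$ to a segment $\sigma$ of length $u$. For $y=k,\dots,u-1$ in turn, take the least $j$ with $n(j)=0$ and $y\in W(j)$, and let $\sigma(y)=\varphi_{\mathbf M(\sigma[j])}(y)$.
3. If $x<u$, output $\sigma(x)$.
4. If $u\le x<v-\ell$, the option is of type (ii) and comes from some $j\le u$. Output $\varphi_{\mathbf M(\sigma[j])}(x)$ for the least such $j$.
5. If $x\ge v-\ell$ and $\delta=0$, output $0$. If $x\ge v-\ell$ and $\delta>0$, output $\varphi_i(x)$ for $i=\lfloor(x-v+\ell)/\delta\rfloor$.

By step 1, $\mathbf M'$ is general purpose.

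Let $f=\varphi_e\in\mathcal C$. Take $k$ so large that $\Delta(k)\le1/(e+2)$ and $W(j)\subseteq[0,k)$ for every $j\in\mathrm{Bad}^n_m(\mathbf M,f)$. Then no $j$ used in steps 2 and 4 is bad. By induction on $y$, step 2 produces $\sigma=f[u]$. So step 3 makes no errors, and step 4 makes at most $r$.

If $\delta=0$, there are at most $r+\ell\le n'(k)$ errors in $[k,v)$. If $\delta>0$, then $(e+2)\delta\le\ell+1$, whence $(e+1)\delta\le\ell$. Step 5 therefore uses $\varphi_e$ on $\delta$ arguments, and there are at most $r+\ell-\delta=n'(k)$ errors. $\square$

We now show that no other method does better.

**Theorem 8** *Suppose $\Delta(k)$ does not tend to $0$. Then there is a class $\mathcal C\in\mathbf{Bc}^n_m$ such that every machine fails to $\mathbf{Bc}^{n'}_{m'}$-identify infinitely many members of $\mathcal C$.*

PROOF. Fix an integer $q\ge1$ with $\Delta(k)\ge1/q$ for infinitely many $k$. At such a time $k$, every option satisfies
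$$\ell+r-n'(k)\ge(\ell+1)/q.\tag{2}$$
Applied to option (i), this gives $u(k)<v(k)$, and hence $u(k)\notin Z$. It also gives the hypothesis of Lemma 4 for $u(k)$, $v(k)$ and $b=n'(k)$.

Choose a computable sequence $k_0<k_1<\cdots$ of such times, with $k_{s+1}\ge v(k_s)$ and $k_{s+1}\ge j+m(j)$ for all $j<v(k_s)$. Write $u_s=u(k_s)$, $v_s=v(k_s)$ and $L_s=[u_s,v_s)$. The blocks $L_s$ are disjoint, and each window $W(j)$ meets at most one of them.

Let $E_{s,i}$ and $p_{s,i}$, for $i\le q$, be the sets and patterns that Lemma 4 provides on $L_s$ with $b=n'(k_s)$. Put $\Gamma=\{0,\dots,q\}$. For $\alpha:N\to\Gamma$, define
$$f_\alpha(x)=\begin{cases}p_{s,\alpha(s)}(x),&\text{if }x\in L_s;\\0,&\text{if }x\text{ lies in no block.}\end{cases}$$
By Lemma 4(a), $f_\alpha(u_s)=\alpha(s)+1$. In particular, distinct $\alpha$ give distinct functions. Let $\mathcal C=\{f_\alpha\mid\alpha\text{ is computable}\}$.

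**Claim 9** $\mathcal C\in\mathbf{Bc}^n_m$.

PROOF. From $f_\alpha[j]$ one can read off $\alpha(s)$ for every $s$ with $u_s<j$. Conjecture the function that follows $p_{s,\alpha(s)}$ on these blocks and is $0$ elsewhere. Its errors are the points of the sets $E_{s,\alpha(s)}$ with $u_s\ge j$.

Suppose $W(j)$ meets a block $L_s$ with $u_s\ge j$. Then it meets no other block, and $u_s\in W(j)$. So $j$ gives an option $(\ell,n(j))$ at time $k_s$, with $\ell<v_s-u_s$ and $W(j)\cap L_s=[u_s,v_s-\ell)$. Also $n(j)\ge1$, since $u_s\notin Z$. By (2) and Lemma 4(b), the window $W(j)$ contains at most $n(j)$ errors. $\square$ (Claim 9)

**Claim 10** *Every machine $\mathbf M$ fails to $\mathbf{Bc}^{n'}_{m'}$-identify infinitely many members of $\mathcal C$.*

PROOF. The segment $f_\alpha[k_s]$ can be computed from $\rho=\alpha[s]$. Call it $\sigma_\rho$. Let $A(\rho)$ be the set of $i\in\Gamma$ such that $\varphi_{\mathbf M(\sigma_\rho)}$ agrees with $p_{s,i}$ on at least $\mathrm{card}(L_s)-n'(k_s)$ points of $L_s$.

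These sets are uniformly recursively enumerable. By Lemma 4(c), they are proper subsets of $\Gamma$. If $\alpha(s)\notin A(\alpha[s])$, then $k_s\in\mathrm{Bad}^{n'}_{m'}(\mathbf M,f_\alpha)$, because $L_s\subseteq[k_s,k_s+m'(k_s))$. Now apply Lemma 3. $\square$ (Claim 10)

The two claims prove the theorem. $\square$ (Theorem 8)

Theorems 7 and 8 together give our main result.

**Theorem 11** *For any schedules $(m,n)$ and $(m',n')$,*
$$\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}\iff\lim_{k\to\infty}\Delta(k)=0.$$
*When the inclusion holds, the $\mathbf{Bc}^{n'}_{m'}$-learner can be taken to be general purpose.*

The first corollary contains (1) as the case of constant windows.

**Corollary 12** *Let $n,n'$ be constants. Let $m,m'$ be computable, with $m$ nondecreasing and with $m(k)>n$ and $m'(k)>n'$ for all $k$. Then $\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}$ iff either $n=0$, or both $n\le n'$ and $m'(k)-n'\le m(k)-n$ for almost all $k$.*

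PROOF. If $n=0$, then $Z=N$ and option (i) is $(0,0)$, so $\Delta(k)=0$.

Suppose $n>0$. Then $Z=\emptyset$ and $u(k)=k$. Any positive ratio in Definition 6 is at least $1/(n'+2)$. So $\Delta(k)\to0$ iff $\Delta(k)=0$ for almost all $k$. Option (i) has a positive ratio. Among the other options, $\ell$ is least for $j=k$. Hence $\Delta(k)=0$ iff $(m'(k)-m(k))^++n\le n'$. $\square$

**Corollary 13** *For any schedule $(m,n)$,*
$$\mathcal R\in\mathbf{Bc}^n_m\iff\lim_{k\to\infty}\frac{c(k)}{m(k)+1}=0.$$
*If the condition holds, a general purpose machine $\mathbf{Bc}^n_m$-identifies $\mathcal R$. Otherwise every machine fails on infinitely many computable functions.*

PROOF. Trivially $\mathcal R\in\mathbf{Bc}^0_0$. Apply Theorems 7 and 8 with first schedule $(0,0)$ and second schedule $(m,n)$. The only option at time $k$ is $(m(k),0)$. $\square$

Two examples show that neither inequality in (1) is necessary in general. In both, $Z=\emptyset$, and by Corollary 13 the larger criterion does not contain $\mathcal R$.

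First, the number of errors allowed can decrease:
$$\mathbf{Bc}^{k}_{3k}\subseteq\mathbf{Bc}^{\lceil k/2\rceil}_{k}.$$
Indeed, for $k>0$ the time $j=\lceil k/2\rceil$ gives the option $(0,\lceil k/2\rceil)$.

Second, the number of correct values required can increase. For computable $d$ with $d(k)\le2k$,
$$\mathbf{Bc}^{k}_{2k}\subseteq\mathbf{Bc}^{2k-d(k)}_{3k}\iff d(k)=o(k).$$
Indeed, $(k,k)$ is an option, and every option has $\ell+r\ge2k$ and $\ell\le3k$. Thus $d(k)/(3k+1)\le\Delta(k)\le d(k)/(k+1)$.

## 5 The Density of Bad Predictions

When the condition of Corollary 13 fails, infinitely many bad times are unavoidable. We now determine how sparse they can be made. Fix a schedule $(m,n)$ and write Bad for $\mathrm{Bad}^n_m$.

**Definition 14** For $\varepsilon>0$, let $D_\varepsilon=\{k>0\mid c(k)\ge\varepsilon(k+m(k))\}$. Let
$$\theta=\sup_{\varepsilon>0}\overline d(D_\varepsilon).$$

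Step 1 of the next construction follows the predictor of [CCJ01, Theorem 28], which consults small programs consistent with the data.

**Theorem 15** *There is a general purpose machine $\mathbf M$ such that, for each $f\in\mathcal R$, there is an $\varepsilon>0$ for which $\mathrm{Bad}(\mathbf M,f)-D_\varepsilon$ has density zero. In particular, $\overline d(\mathrm{Bad}(\mathbf M,f))\le\theta$.*

PROOF. Let $h(k)$ be the largest $h\in N$ with $h^2\le k$ and $h^2c(k)\le k+n(k)$. If $h(k)=0$, let $\mathbf M(f[k])=\mathbf H(f[k])$. Otherwise put
$$b(k)=\lfloor n(k)/h(k)\rfloor,\qquad a(k)=(c(k)-b(k))^+.$$
We have $c(k)\le k/h(k)^2+b(k)+1$ and $1\le k/h(k)^2$. Therefore
$$a(k)\le2k/h(k)^2.\tag{3}$$

In this case $\mathbf M(f[k])$ is the following program.

On input $x$:

1. If $x\in[k,k+a(k))$, search for an $i<h(k)$ such that $\varphi_i$ extends $f[k]$ and is defined on all of $[k,k+a(k))$. Output $\varphi_i(x)$ for the first $i$ found.
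2. If $i\,b(k)\le x-k-c(k)<(i+1)b(k)$ for some $i<h(k)$, output $\varphi_i(x)$.
3. In all other cases, output $\varphi_{\mathbf H(f[k])}(x)$.

The intervals in steps 1 and 2 are disjoint and lie in $W(k)$. By step 3, $\mathbf M$ is general purpose.

Let $f=\varphi_e$ be total, and put $\varepsilon=1/((e+1)^2+1)$. Consider $k\ge(e+1)^2$ with $k\notin D_\varepsilon$. Then $(e+1)^2c(k)<k+n(k)$, so $h(k)>e$. Hence the search in step 1 succeeds, and step 2 yields at least $b(k)$ correct values. Since $a(k)+b(k)\ge c(k)$, the time $k$ can be bad only if step 1 makes an error.

For each $i$ with $\varphi_i\ne f$, let $y_i$ be the least error of $\varphi_i$. If a time $k$ as above is bad, then $y_i\in[k,k+a(k))$ for some $i<h(k)$. Charge $k$ to one such $i$.

Each $i$ is charged only finitely often, since $k\le y_i$. Moreover, if $k<x$ is charged to $i$, then (3) gives
$$1\le y_i-k+1\le a(k)\le2x/(i+1)^2.$$
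So at most $2x/(i+1)^2$ times below $x$ are charged to $i$. For any $I\ge1$, the programs $i<I$ thus receive finitely many charges in all, and the programs $i\ge I$ receive at most $2x/I$ charges below $x$. The charged times have upper density at most $2/I$ for every $I$, and hence density zero. $\square$

**Theorem 16** *Let $\mathbf M$ be any machine, and let $0\le\gamma<\theta$. Then $\overline d(\mathrm{Bad}(\mathbf M,f))>\gamma$ for infinitely many $f\in\mathcal R$.*

PROOF. Choose rationals $\varepsilon,\beta,\delta$ strictly between $0$ and $1$ with $\overline d(D_\varepsilon)>\beta$ and $\beta-2\delta>\gamma$. Fix an integer $K\ge2/(\varepsilon\delta)$.

We divide $N$ effectively into blocks $[y_s,y_{s+1})$, starting from $y_0=0$. Given $y_s$, find $x_s\ge K$ with $\delta x_s\ge y_s$ and $\mathrm{card}(D_\varepsilon\cap[0,x_s))\ge\beta x_s$. Put $w_s=\lceil x_s/K\rceil$, so that $w_s\le\varepsilon\delta x_s$. Let $y_{s+1}$ be the least number greater than $y_s+Kw_s$ such that $W(k)\subseteq[0,y_{s+1})$ for all $k<x_s$.

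Divide block $s$ into $K+1$ consecutive cells, of which the first $K$ have length $w_s$. Let
$$T_s=\{k\in D_\varepsilon\mid\delta x_s\le k<x_s\}.$$
This set lies in the first $K$ cells and has at least $(\beta-\delta)x_s-1$ elements.

Let $\Gamma=[0,K)^{K+1}$. For $\alpha:N\to\Gamma$, let $f_\alpha$ be constant on each cell, its values on the cells of block $s$ being the coordinates of $\alpha(s)$. The map $\alpha\mapsto f_\alpha$ is injective and preserves computability.

For a string $\rho$ of length $s$ and a letter $g$, let $\sigma_{\rho g}$ be the segment $f_\alpha[y_{s+1}]$ common to all $\alpha$ extending $\rho g$. Call $k\in T_s$ *good for* $\rho g$ if $\varphi_{\mathbf M(\sigma_{\rho g}[k])}$ agrees with $\sigma_{\rho g}$ on at least $c(k)$ points of $W(k)$. Let
$$A(\rho)=\{g\in\Gamma\mid\text{more than }\delta x_s\text{ members of }T_s\text{ are good for }\rho g\}.$$
These sets are uniformly recursively enumerable.

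To see that $A(\rho)\ne\Gamma$, choose $g$ uniformly at random. Fix $k\in T_s$, and condition on the values of all cells up to and including the cell of $k$. This fixes the conjecture at time $k$. Each point of $W(k)$ in a later cell is then predicted correctly with probability at most $1/K$. So the expected number of correct predictions at such points is at most $m(k)/K$. For $k$ to be good, their number must be at least
$$c(k)-w_s\ge c(k)-\varepsilon k\ge\varepsilon m(k)>0.$$
By Markov's inequality, $k$ is good with probability at most $1/(\varepsilon K)\le\delta$. The expected number of good members of $T_s$ is thus at most $\delta x_s$. Hence some $g$ lies outside $A(\rho)$.

Let $\alpha$ be any of the sequences given by Lemma 3. For infinitely many $s$, at least $(\beta-2\delta)x_s-1$ times below $x_s$ belong to $\mathrm{Bad}(\mathbf M,f_\alpha)$. Since $x_s\to\infty$, the theorem follows. $\square$

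The two bounds match.

**Corollary 17** *For every schedule,*
$$\min_{\mathbf M}\ \sup_{f\in\mathcal R}\ \overline d(\mathrm{Bad}(\mathbf M,f))=\theta,$$
*and a general purpose machine attains the minimum. In particular, density zero is achievable iff every $D_\varepsilon$ has density zero, that is, iff $c(k)/(k+m(k))$ tends to $0$ in density.*

**Corollary 18** *Suppose that $m$ is nondecreasing and that, for some constant $\beta>0$, $c(k)\ge\beta m(k)$ for all $k$. Then $\theta=0$ if $m(k)=o(k)$, and $\theta=1$ otherwise.*

PROOF. If $m(k)=o(k)$, every $D_\varepsilon$ is finite. Otherwise there is a $\gamma>0$ with $m(k)\ge\gamma k$ for infinitely many $k>0$. Fix an integer $T>1$. For such a $k$ and any $j\in[k,Tk)$, we have $m(j)\ge\gamma j/T$. Hence $[k,Tk)\subseteq D_\varepsilon$ for $\varepsilon=\beta\gamma/(T+\gamma)$. It follows that $\theta\ge1-1/T$ for every $T$. $\square$

## 6 Stricter Identification By General Purpose Learners

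We turn to the classes on which a general purpose learner can also meet a stricter criterion.

**Definition 19** (a) (cf. [BB75,Min76,KZ85]) A machine is $\mathbf{Ex}^a$-*reliable* if it $\mathbf{Ex}^a$-identifies every computable function on which it converges. $\mathbf{RelEx}^a$ is the collection of classes that are $\mathbf{Ex}^a$-identified by such machines.

(b) A *counter* is a computable map $\kappa:\mathrm{SEG}\to N$ that is nondecreasing along extensions. A class $\mathcal U\subseteq\mathcal R$ is *one-sided classifiable* (cf. [Ste01]) if, for some counter $\kappa$,
$$\mathcal U=\{f\in\mathcal R\mid\kappa\text{ is bounded on the initial segments of }f\}.$$

Reliability is required here only on computable functions. Requiring it on all total functions can only shrink $\mathbf{RelEx}^a$.

For a program $i$ and a segment $\sigma$, let
$$\mathrm{Err}(i,\sigma)=\{x<|\sigma|\mid\varphi_{i,|\sigma|}(x)\text{ is defined and differs from }\sigma(x)\}.$$
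As $k$ grows, $\mathrm{Err}(i,f[k])$ increases to the set of all convergent errors of $\varphi_i$. For a counter $\kappa$, let
$$Q_\kappa(\sigma)=\{i<\kappa(\sigma)\mid\mathrm{Err}(i,\sigma)=\emptyset\}.$$
The following facts are immediate for $f\in\mathcal R$.

(Q1) If $\kappa$ is bounded on $f$, then $Q_\kappa(f[k])$ converges to a finite set of programs for subfunctions of $f$.

(Q2) If $\kappa$ is unbounded on $f$, then $Q_\kappa(f[k])$ contains a program for $f$ for almost all $k$.

The next lemma adds a tolerance $a$ to the amalgamation used in the proof of [CCJ01, Theorem 30].

**Lemma 20** *From $a\in N$, a finite set $P$ of programs and a program $h$, one can compute a program $\mathrm{Mrg}_a(P,h)$ whose function $\psi$ has the following properties for every total $f$.*

*(a) Suppose all convergent errors of all members of $P$ lie in one set $X$ with $\mathrm{card}(X)\le a$. Then $\psi(x)=f(x)$ for every $x\notin X$ on which some member of $P$ halts.*

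*(b) If some member of $P$ computes $f$ and $\varphi_h=^*f$, then $\psi=^*f$.*

PROOF. On input $x$, count the arguments at which two of the functions $\varphi_{i,x}$, $i\in P$, are defined and differ. If there are more than $a$, output $\varphi_h(x)$. Otherwise run all members of $P$ on $x$ and output the first value obtained.

In (a) the count never exceeds $a$, and the conclusion follows. In (b), if the count ever exceeds $a$, then $\psi$ agrees with $\varphi_h$ almost everywhere. If it never does, then $\psi$ is total and can err only on the at most $a$ disputed arguments. $\square$

**Theorem 21** *Let $a\in N\cup\{*\}$. A class $\mathcal S$ is $\mathbf{Ex}^a$-identified by some general purpose machine iff $\mathcal S\in\mathbf{Ex}^a\cap\mathbf{RelEx}^*$.*

PROOF. Every general purpose machine is $\mathbf{Ex}^*$-reliable, so the condition is necessary.

Conversely, let $\mathbf M_1$ $\mathbf{Ex}^a$-identify $\mathcal S$, and let $\mathbf M_2$ witness $\mathcal S\in\mathbf{RelEx}^*$. The *state* at $\sigma$ consists of the conjectures $\mathbf M_t(\sigma)$ and the sets $\mathrm{Err}(\mathbf M_t(\sigma),\sigma)$, for $t=1,2$. Let $\kappa(\sigma)\le|\sigma|$ be the number of changes of state along $\sigma$.

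Let $p_t(\sigma)$ be the program $\mathbf M_t(\sigma)$, patched to agree with $\sigma$ on $\mathrm{Err}(\mathbf M_t(\sigma),\sigma)$. Its index depends only on the original program and the finite patch. Put $P(\sigma)=Q_\kappa(\sigma)\cup\{p_1(\sigma),p_2(\sigma)\}$ and
$$\mathbf M(\sigma)=\mathrm{Mrg}_0\big(P(\sigma),\ \mathbf H(\sigma[\kappa(\sigma)])\big).$$

Let $f\in\mathcal R$. If $\kappa$ is unbounded on $f$, then $\mathbf M$ $\mathbf{Bc}^*$-identifies $f$, by (Q2) and Lemma 20(b).

Suppose $\kappa$ is bounded on $f$, as it is for every $f\in\mathcal S$. Then the state converges. Together with (Q1), this shows that $P(f[k])$ converges to a set of programs for subfunctions of $f$. So $\mathbf M$ converges too. By Lemma 20(a), its final program is correct wherever the final program of $\mathbf M_1$ or of $\mathbf M_2$ halts. The reliability of $\mathbf M_2$ leaves only finitely many errors. If $f\in\mathcal S$, the choice of $\mathbf M_1$ leaves at most $a$. $\square$

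The next theorem shows that the case $a=0$ strictly extends [CCJ01, Theorem 30]. Its proof uses the moving anomaly technique of [CS83].

**Theorem 22** *There is a class $\mathcal S\notin\mathbf{RelEx}^0$ that is $\mathbf{Ex}^0$-identified by a general purpose machine.*

PROOF. Regard each $\varphi_i$ as a partial map on SEG. Uniformly in $i$, we define a partial computable function $\eta_i$, with program $e_i$. Let $\eta_i(0)=i$, and let $\sigma_0$ be the segment consisting of this value. At the start of stage $s$, the part of $\eta_i$ defined so far is $\sigma_s$.

Stage $s$. Let $y=|\sigma_s|$. For $t=0,1,\dots$ do the following.

1. Check whether, for some $b\in\{0,1\}$ and $t'\le t$, both $\varphi_i(\sigma_s)$ and $\varphi_i(\sigma_sb0^{t'})$ halt within $t$ steps with different values.
2. If so, let $\eta_i(y)=b$ and $\sigma_{s+1}=\sigma_sb0^t$, and go to stage $s+1$.
3. If not, let $\eta_i(y+1+t)=0$.

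End stage $s$

Each $\eta_i$ is undefined on at most one argument. Let $\mathcal S$ consist of those $\eta_i$ that are total.

Consider the machine that, on a nonempty $\sigma$, outputs $e_{\sigma(0)}$ if $\mathrm{Err}(e_{\sigma(0)},\sigma)=\emptyset$, and outputs $|\sigma|$ otherwise. It $\mathbf{Ex}^0$-identifies $\mathcal S$. It converges on $f$ only if $\eta_{f(0)}\subseteq f$, so it is $\mathbf{Ex}^*$-reliable. By Theorem 21, a general purpose machine $\mathbf{Ex}^0$-identifies $\mathcal S$.

Now suppose $\varphi_i$ is an $\mathbf{Ex}^0$-reliable machine. If some stage $s$ never ended, $\varphi_i$ would converge to the same program on the distinct computable functions $\sigma_s00^\infty$ and $\sigma_s10^\infty$. This contradicts reliability. So every stage ends, $\eta_i\in\mathcal S$, and $\varphi_i$ changes its conjecture infinitely often on $\eta_i$. Hence $\mathcal S\notin\mathbf{RelEx}^0$. $\square$

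For $\mathbf{Bc}^a$, one-sided classification takes over the role of reliability.

**Theorem 23** *Let $a\in N$. A class $\mathcal S$ is $\mathbf{Bc}^a$-identified by some general purpose machine iff $\mathcal S$ is contained in a one-sided classifiable class $\mathcal U\in\mathbf{Bc}^a$.*

PROOF. Suppose that the counter $\kappa$ classifies $\mathcal U$ and that $\mathbf M'$ $\mathbf{Bc}^a$-identifies $\mathcal U$. Let
$$\mathbf M(\sigma)=\mathrm{Mrg}_a\big(Q_\kappa(\sigma)\cup\{\mathbf M'(\sigma)\},\ \mathbf H(\sigma)\big).$$
For $f\in\mathcal U$ and large $k$, apply (Q1) and Lemma 20(a), with $X$ the set of all errors of $\mathbf M'(f[k])$. This shows that $\mathbf M$ $\mathbf{Bc}^a$-identifies $\mathcal U$. By (Q2) and Lemma 20(b), it $\mathbf{Bc}^*$-identifies $\mathcal R-\mathcal U$.

Conversely, let a general purpose machine $\mathbf M$ $\mathbf{Bc}^a$-identify $\mathcal S$. For a given $f$, write $\psi_j=\varphi_{\mathbf M(f[j])}$, and let $C_j$ be the set of convergent errors of $\psi_j$. Put
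$$\mathcal U=\{f\in\mathcal R\mid\mathrm{card}(C_j)\le a\text{ for almost all }j\}.$$
Then $\mathcal S\subseteq\mathcal U$, and $\mathcal U$ is classified by the counter
$$\kappa(\sigma)=\mathrm{card}(\{j\le|\sigma|\mid\mathrm{card}(\mathrm{Err}(\mathbf M(\sigma[j]),\sigma))>a\}).$$

It remains to show that $\mathcal U\in\mathbf{Bc}^a$. The difficulty is that, for $f\in\mathcal U$, the functions $\psi_j$ may be undefined on many arguments.

On input $f[k]$, a machine $\mathbf M'$ computes $r_j=\mathrm{card}(\mathrm{Err}(\mathbf M(f[j]),f[k]))$ for each $j\le k$. It outputs a program for the following partial function $\psi$. Below $k$, $\psi$ agrees with $f$. For $x=k,k+1,\dots$ in turn:

1. Search for a $j\le k$ with $r_j\le a$ such that $\psi_j$ is defined on all of $[k,x]$ and differs from $\psi$ on at most $r_j$ points of $[k,x)$.
2. Let $\psi(x)=\psi_j(x)$ for the first $j$ found.

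**Claim 24** *Let $f\in\mathcal U$ and $r=\limsup_j\mathrm{card}(C_j)$. For almost all $k$, the function $\psi$ is total and has at most $r$ errors.*

PROOF. Note that $r\le a$. Since $\mathbf M$ is general purpose, there is a $j^*$ with $\mathrm{card}(C_{j^*})=r$ and $\psi_{j^*}=^*f$. Only finitely many $j$ have $\mathrm{card}(C_j)>r$. Hence all large $k$ satisfy the following two conditions.

(i) $j^*\le k$, $r_{j^*}=r$, and $\psi_{j^*}$ agrees with $f$ from $k$ onwards.

(ii) Each $j\le k$ with $\mathrm{card}(C_j)>r$ has $r_j>a$ or $C_j\subseteq[0,k)$.

Fix such a $k$. Assume inductively that $\psi$ is defined on $[k,x)$ and has at most $r$ errors there. By (i), $j^*$ qualifies in step 1, so the search returns some $j$. If $\psi_j(x)=f(x)$, the induction continues.

Otherwise $x\in C_j$, and (ii) gives $\mathrm{card}(C_j)\le r$. At least $r_j$ elements of $C_j$ lie below $k$. Since $\psi_j$ is defined on $[k,x]$, it has at most $r-r_j$ errors there. Also $\psi$ differs from $\psi_j$ on at most $r_j$ points of $[k,x]$. So $\psi$ has at most $r$ errors on $[k,x]$. $\square$ (Claim 24)

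Thus $\mathbf M'$ $\mathbf{Bc}^a$-identifies $\mathcal U$. $\square$ (Theorem 23)

## 7 Conclusions

The gap of Definition 6 decides every inclusion between near future prediction criteria with computable parameters. For prediction on all of $\mathcal R$, two ratios govern what can be achieved. Success at almost all times is possible exactly when $c(k)/(m(k)+1)$ tends to $0$. Success at a set of times of density one is possible exactly when $c(k)/(k+m(k))$ tends to $0$ in density. General purpose learners attain both bounds. We also characterized the classes that such learners can additionally $\mathbf{Ex}^a$-identify or $\mathbf{Bc}^a$-identify.

The separating classes of Theorem 8 use one function value to announce which of $q+1$ patterns follows. We leave open the corresponding classification for classes of $\{0,1\}$-valued functions.
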